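# The Limits of Effect-Increasing Statistics: Bounded Null Hypotheses, Many Covariates, and Sharp Bounds on Worst-Case Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomization test of the sharp null remains valid under the bounded null that no effect is positive, provided its statistic is effect-increasing. We determine what this proviso costs when outcomes have an unknown linear trend in $d$ covariates and the $n$ units are assigned by fair coins or balanced complete randomization. Power is measured in the worst case over the trend. If the covariates are in general position and $d/n$ exceeds $1/2$ by a fixed margin, every effect-increasing statistic has power at most $\alpha$ plus an exponentially small term, however large the effects. For root-$n$ constant effects and Gaussian errors, under a regularity condition on the covariates, the best attainable efficiency is the minimum squared hinge loss from predicting treatment with the covariates. For Gaussian covariates, this falls to $1/\pi$ as $d/n$ rises to $1/2$ and then jumps to zero. The bounded null itself costs nothing asymptotically: if leverages are bounded away from one, a least-squares test that is valid under it in finite samples attains the unrestricted optimum $1-d/n$.

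## 1 Motivation

Randomization tests draw their validity from the design of an experiment alone. Caughey, Dafoe and Miratrix (2017; hereafter CDM) showed that many of them test more than Fisher's sharp null. Call a statistic *effect-increasing* (EI) if it never falls when treated outcomes rise or control outcomes fall. With such a statistic, the usual test is valid under the *bounded null* that no unit has a positive effect. Inverting it yields a confidence interval for the maximum effect.

The condition looks mild. It admits means and rank sums, and it lets the statistic depend on covariates in any way. It excludes, however, the most common use of covariates, because a least-squares estimate can put negative weight on a treated outcome. One might hope that some other EI statistic recovers the precision of least squares. We show that with many covariates this hope can fail, and we find exactly how much is lost.

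We consider fair-coin and balanced complete randomization, and we judge a test by its worst-case power over an unknown linear trend in $d$ covariates. There are three findings.

First, suppose the covariates are in general position and $d/n$ exceeds $1/2$ by a fixed margin. Then no EI statistic does appreciably better than rejecting at random. This holds for every error distribution and for effects of any size.

Second, consider small constant effects and Gaussian errors. The efficiency of least squares is the minimum mean squared error from predicting the $\pm1$ treatment indicator with the covariates. Under a regularity condition, the efficiency of the best EI statistic is given by the same formula with the squared error replaced by the *squared hinge loss*.

Third, these losses come from the class of statistics and not from the hypothesis. If leverages are bounded away from one, there is a finite-sample valid test of the bounded null with the full efficiency of least squares.

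We begin with related work and a three-unit illustration. We then state the results, translate them into confidence intervals, and evaluate them for two kinds of covariates. Proofs are in the appendix.

## 2 Current Perspectives on Bounded Nulls and Covariates

Work since CDM has mostly widened the reach of their argument. Caughey, Dafoe, Li and Miratrix (2023) extend it to quantiles of effects and add a second sufficient condition, that the statistic be "differential increasing." Du and Li (2026) show that an EI Kolmogorov–Smirnov statistic asymptotically attains the sharp identification bounds on those quantiles, and they use covariates to tighten the bounds. Bugni, Canay and Kim (2026) carry the argument to general two-sample compatibility hypotheses. On the negative side, Chen, Roth and Spiess (2025) bound the power of tests of a different null, that all effects on a binary outcome share a sign. We know of no earlier efficiency bound for the EI class as a whole.

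Randomization tests on regression residuals are exact under sharp nulls (Rosenbaum 2002). Design-based theory for many covariates has concentrated on average effects (Lei and Ding 2021; Song 2025). The negative weights implied by regression are well documented (Chattopadhyay and Zubizarreta 2023). They can be avoided by non-negative balancing weights (Zubizarreta 2015), although Borusyak and Hull (2024) argue that they are harmless for design-based estimands.

The geometry of non-negative weights is classical, and we claim no novelty for it. The threshold $d=n/2$ for linear separability is due to Wendel (1962) and Cover (1965), and our Gaussian calculation is of the kind introduced by Gardner (1988). Our contribution is to prove that this geometry binds *every* EI statistic, including those that are nonlinear, discontinuous, or sensitive to the trend.

## 3 Intuition for the Loss of Power

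Consider three units whose outcomes share an unknown linear trend in $x$. Two are treated, the effect is 2, and there is no noise.

| Unit | $x$ | Arm | Outcome | Outcome after raising unit 1 |
|---|---|---|---|---|
| 1 | $-1$ | treated | $1$ | $3$ |
| 2 | $0$ | treated | $1$ | $1$ |
| 3 | $1$ | control | $-1$ | $-1$ |

Least squares detects the effect through the contrast $-y_1+2y_2-y_3$, which equals 2. Now raise the outcome of unit 1 to 3. An EI statistic must rate the new data at least as highly as the old. Yet the new outcomes equal $1-2x$, a pure trend, and so they carry no evidence of an effect. In general, any part of the signal that can be hidden in the trend by *enlarging* it should be lost to an EI statistic.

This is not yet a proof. Changing the outcomes also changes the reference distribution, so a larger statistic need not give a smaller $p$-value (see Bugni, Canay and Kim 2026, Example 2). A well-chosen statistic might exploit this. Most of our work goes into showing that, in large samples, none can.

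The argument does not apply to all valid tests. The amount added to each unit depends on the other units' assignments, so the enlarged outcomes do not form a potential-outcome schedule.

## 4 Formal Exposition of the Bounds on Power

Unit $i$ has potential outcomes $Y_i(0),Y_i(1)$, effect $\tau_i=Y_i(1)-Y_i(0)$, and treatment $W_i$. Put $Z_i=2W_i-1$. Throughout, $Z$ is uniform either on $\{\pm1\}^n$ (the *Bernoulli design*) or on the sign vectors that sum to zero (the *balanced design*).

The covariate matrix $X$ has rows $x_i^\top$ and $d<n$ linearly independent columns, one of them constant. Let $V$ be its column space, $H$ the projection onto $V$, and $M=I-H$. Fix $\alpha\in(0,1/2)$ and put $q_\alpha=\Phi^{-1}(1-\alpha)$. The symbol $\circ$ denotes the coordinatewise product.

**Definition: Effect-Increasing.** Write $y\preceq_z y'$ if $z_i(y_i'-y_i)\ge0$ for all $i$. A measurable statistic $T(z,y)$ is EI if $y\preceq_z y'$ implies $T(z,y)\le T(z,y')$.

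This is CDM's definition, expressed through observed outcomes. The statistic may depend on $X$ and on the unit labels. The test rejects when $p(Z,Y)\le\alpha$, where
$$p(z,y)=\Pr\{T(Z^*,y)\ge T(z,y)\}$$
and $Z^*$ is drawn from the design. Our bounds also cover differential increasing statistics (Appendix A.6).

**Proposition 1.** *Suppose any $d$ rows of $X$ are linearly independent, and let $k$ be an integer with $1\le k\le 2d-n$. Let $Y_i(w)=x_i^\top\beta+U_i(w)$, where the array $U$ is independent of $Z$ and has any distribution not depending on $\beta$. Then every EI statistic satisfies*
$$\inf_\beta\Pr\{p\le\alpha\}\le\alpha+(n+1)\left\{\binom nk e^{-(2d-n-k)^2/(2n)}+e^{-k^2/(2n)}\right\}.$$

If $d\ge(1/2+c)n$ for a fixed $c>0$, taking $k$ to be a small multiple of $n$ makes the excess over $\alpha$ exponentially small. The bound does not involve the effects. The array $U$ may even be constant and known to whoever chooses the statistic.

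To measure partial losses we use the local alternative
$$Y_i(w)=x_i^\top\beta+e_i+2hw/\sqrt n,\qquad e\sim N(0,I)\text{ independent of }Z,\tag{1}$$
with $h>0$ fixed. A test has *efficiency* $\rho^2$ if its worst-case power over $\beta$ tends to $\Phi(h\rho-q_\alpha)$. Knowledge of $\beta$ would give efficiency 1. Define
$$\rho_n(z)^2=\frac1n\min_b\sum_i(1-z_ix_i^\top b)_+^2=\frac1n\min_{\xi\ge0}\big\|M\{z\circ(1+\xi)\}\big\|^2.\tag{2}$$
The second form is the smallest signal left after enlarging it and removing the trend. The two forms agree because $\min_{\xi_i\ge0}(1+\xi_i-t)^2=(1-t)_+^2$. Let $\rho_{n,B}(z)$ be defined by the second form with each $\xi_i$ restricted to $[0,B]$.

**Definition: Hinge Efficiency.** A sequence of covariate matrices has hinge efficiency $\rho^2$ if $\rho_n(Z)\to\rho$ in probability and, for each $\eta>0$, there is a $B$ with $\Pr\{\rho_{n,B}(Z)\le\rho+\eta\}\to1$.

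The second requirement says that bounded enlargements come close to the minimum. We verify it in both applications.

**Proposition 2.** *If the covariates have hinge efficiency $\rho^2$, then under (1)*
$$\lim_{n\to\infty}\ \sup_{T\text{ EI}}\ \inf_\beta\ \Pr\{p\le\alpha\}=\Phi(h\rho-q_\alpha).$$
*When $\rho>0$, the limit is attained at every $\beta$ by*
$$T_+(z,y)=\frac{\omega(z)^\top y}{\|\omega(z)\|},\qquad \omega_i(z)=z_i\{1-z_ix_i^\top\hat b(z)\}_+,$$
*where $\hat b(z)$ is a minimizer in (2) and $0/0=0$.*

The statistic $T_+$ is a multiple of a weighted difference of means, with non-negative weights that balance the covariates exactly.

## 5 A Valid Test That Is Not Effect-Increasing

Propositions 1 and 2 leave open whether every valid test of the bounded null suffers the same loss. To settle this, let $r=MY$ be the residuals from regressing the outcomes on the covariates. Put $S=Z^\top r/\|r\|$, with $S=0$ if $r=0$.

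**Proposition 3.** *In (a) and (b), let the potential outcomes be any fixed numbers with $\tau_i\le0$ for all $i$, and let $t>0$.*

*(a) In the Bernoulli design, $\Pr\{S\ge t\}\le e^{-t^2/2}$.*

*(b) In either design, suppose $M_{ii}\ge\lambda>0$ for all $i$. There is a constant $C_\lambda$, depending only on $\lambda$, such that for all $\eta>0$,*
$$\Pr\{S\ge t,\ \|r\|_\infty\le\eta\|r\|\}\le1-\Phi(t)+C_\lambda\eta^{1/6}.$$

*(c) Suppose $M_{ii}\ge\lambda$ for all $i$ and $n$, and $d/n\to\gamma$. Reject on the event in (b), with $\eta=n^{-1/4}$ and with $t$ chosen to make the bound equal $\alpha$. (If no such $t$ exists, never reject.) Under (1), this test has efficiency $1-\gamma$. No test valid under the sharp null has larger limiting worst-case power.*

We have not evaluated $C_\lambda$, and the role of (b) is to identify the optimum. Part (a) can be used as it stands.

## 6 Confidence Intervals for Maximum Effects

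CDM's test of the hypothesis $\max_i\tau_i\le c$ is the test above, applied to $Y-cW$ with the statistic $T(z,y+c(1+z)/2)$. That statistic is again EI, so both bounds carry over to their intervals.

Take any constant effect $\theta$ and any $c<\theta$, however far apart. Under Proposition 1, with $d/n$ above $1/2$ by a fixed margin, there is a trend at which the interval contains $c$ with probability at least $1-\alpha-o(1)$. Under Proposition 2 with $\rho>0$, no such interval excludes nearby false values more often, in the worst case, than one based on a normal estimate with standard error $2/(\rho\sqrt n)$.

By contrast, inverting Proposition 3(a) gives a closed form. Regress $Y$ on $W$ and $X$, and let $\hat\tau$ be the coefficient of $W$ and RSS the residual sum of squares. Put $t=\sqrt{2\log(1/\alpha)}$ and
$$L=\hat\tau-\frac{2t}{\|MZ\|}\sqrt{\frac{\mathrm{RSS}}{\|MZ\|^2-t^2}},$$
with $L=-\infty$ if $\|MZ\|\le t$. In the Bernoulli design, $[L,\infty)$ covers the maximum effect with probability at least $1-\alpha$. Indeed, $S$ computed from $Y-cW$ equals $\|MZ\|\,x/\sqrt{x^2+\mathrm{RSS}}$ with $x=(\hat\tau-c)\|MZ\|/2$, and this exceeds $t$ whenever $c<L$.

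## 7 Practical and Theoretical Relevance

The bounds concern covariates that are both numerous and strongly predictive. If the trend is known to be weak, an unadjusted statistic may do well. Among strong trends, however, the unfavorable ones are typical. The proof of Proposition 2 bounds the *average* power over trends drawn from $N(0,R_n^2H)$, for any $R_n\to\infty$. The proof of Proposition 1 also averages over trends, though at a scale that must be large relative to the effects.

The bounds apply to tests whose reference distribution is the full design. They do not cover conditional tests that hold the assignments of a training sample fixed. Proposition 3(c) shows that, under its conditions, such splitting is asymptotically unnecessary.

## 8 Applications

### 8.1 Small Blocks with Their Own Trends

Divide the units into triples like the one in Section 3, each with its own intercept and slope, so that $d=2n/3$. Within a triple, $V^\perp$ is spanned by $(1,-2,1)$.

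The two patterns $\pm(1,-1,1)$ each contribute $16/6$ to the sum in (2). The other six are linearly separable and contribute nothing. There are finitely many patterns, so $\xi$ can be taken bounded, and each has limiting frequency $1/8$ in either design. The hinge efficiency is therefore $\frac13\cdot\frac14\cdot\frac{16}6=\frac29$.

Since $M_{ii}\ge1/6$, Proposition 3 gives efficiency $1/3$. The best EI statistic thus needs 50% more units. The example also shows that Proposition 1 needs some condition such as general position.

### 8.2 Gaussian Covariates

For a standard normal $N$, write
$$Q_1(\kappa)=E(\kappa+N)_+=\kappa\Phi(\kappa)+\phi(\kappa),\qquad Q_2(\kappa)=E(\kappa+N)_+^2=\kappa Q_1(\kappa)+\Phi(\kappa).$$

**Proposition 4.** *Let the nonconstant columns of $X$ have independent standard normal entries, and let $d/n\to\gamma\in(0,1)$ with $\gamma\ne1/2$. Almost surely, the covariates are in general position, $\min_iM_{ii}\to1-\gamma$, and the hinge efficiency exists. It is zero if $\gamma>1/2$. If $\gamma<1/2$, it is*
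$$\rho^2=\frac{Q_1(\kappa)^2}{Q_2(\kappa)},\qquad\text{where }\kappa>0\text{ is the unique solution of }\frac{\Phi(\kappa)^2}{Q_2(\kappa)}=\gamma.$$

| $\gamma$ | 0.191 | 0.368 | 0.460 | 0.489 | $\uparrow1/2$ | $>1/2$ |
|---|---|---|---|---|---|---|
| Best EI statistic | 0.808 | 0.610 | 0.468 | 0.393 | $1/\pi$ | $0$ |
| Best valid test | 0.809 | 0.632 | 0.540 | 0.511 | $1/2$ | $1-\gamma$ |

The table of efficiencies contains good news for CDM's approach. At $d/n=0.37$, the statistic $T_+$ is within 4% of the optimum and needs no change to their procedure. The relative efficiency then falls to $2/\pi$ as $d/n$ approaches $1/2$, and beyond that point it is zero.

## 9 Conclusion

For two standard designs and an unknown linear trend, we have found how far randomization tests of the bounded null can be improved by choosing among effect-increasing statistics. Against local Gaussian alternatives with regular covariates, none beats a non-negatively weighted difference of means in the worst case. With covariates in general position and appreciably fewer than two units per covariate, none is useful in the worst case. Further gains require leaving the class, and Proposition 3 shows that this is possible without giving up finite-sample validity. Unequal allocation, and a fully efficient test with practical constants, remain open.

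## References

Amelunxen, D., M. Lotz, M. McCoy and J. Tropp (2014). Living on the edge: phase transitions in convex programs with random data. *Information and Inference* 3.

Beck, A. and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences* 2.

Borusyak, K. and P. Hull (2024). Negative weights are no concern in design-based specifications. *AEA Papers and Proceedings* 114.

Bugni, F., I. Canay and D. Kim (2026). Permutation tests for compatibility. arXiv:2612.27481.

Caughey, D., A. Dafoe and L. Miratrix (2017). Beyond the sharp null. arXiv:1709.07339.

Caughey, D., A. Dafoe, X. Li and L. Miratrix (2023). Randomisation inference beyond the sharp null. *JRSS B* 85.

Chattopadhyay, A. and J. Zubizarreta (2023). On the implied weights of linear regression for causal inference. *Biometrika* 110.

Chen, J., J. Roth and J. Spiess (2025). Testing monotonicity in a finite population. arXiv:2512.25032.

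Cover, T. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14.

Du, J. and X. Li (2026). Sharp design-based inference for quantiles of individual treatment effects. arXiv:2611.00607.

Gale, D. and H. Nikaidô (1965). The Jacobian matrix and global univalence of mappings. *Math. Annalen* 159.

Gardner, E. (1988). The space of interactions in neural network models. *J. Physics A* 21.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Höglund, T. (1978). Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.* 5.

Lei, L. and P. Ding (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

Rosenbaum, P. (2002). Covariance adjustment in randomized experiments and observational studies. *Statistical Science* 17.

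Song, D. (2025). Design-based finite-sample analysis for regression adjustment. arXiv:2511.15161.

Wendel, J. (1962). A problem in geometric probability. *Math. Scand.* 11.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. *JASA* 110.

## A Supplementary Appendix

Let $\nu_R=N(0,R^2H)$, a distribution on $V$. Translating it by $g\in V$ changes it by at most $\|g\|/R$ in total variation.

### A.1 Proof of Proposition 1

Let $P_0$ be the uniform distribution on $\{\pm1\}^n$. In either design, a set of assignments has probability at most $n+1$ times its $P_0$-probability.

**Step 1: Most assignments are flexible.** Call $z$ *flexible* if, for every set $A$ of $k$ units, some $v\in V$ vanishes on $A$ and has $z_iv_i>0$ off $A$.

We use Theorem 1 of Cover (1965). Take $N$ linear forms on a $D$-dimensional space, any $D$ of them independent. The fraction of strict sign patterns they fail to realize is $\Pr\{\mathrm{Bin}(N-1,1/2)\ge D\}$.

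Apply this to the $n-k$ coordinates off $A$, on the $(d-k)$-dimensional space $\{v\in V:v_A=0\}$. Hoeffding's inequality and a union bound give
$$P_0(\text{not flexible})\le\binom nk e^{-(2d-n-k)^2/(2n)}.\tag{3}$$

If $z$ is flexible and $|A|\le k$, then for any $K$ some $v\in V$ takes any prescribed values on $A$ and has $z_iv_i\ge K$ off $A$. To see this, enlarge $A$ to size $k$ and prescribe $Kz_i$ on the added units. Interpolate these $k$ values in $V$, and add a large multiple of the vector supplied by the definition.

**Step 2: Labeling the trends.** Fix $U$ and choose $\theta>\max_i|\tau_i|$. Under the trend $m\in V$ and assignment $z$, write the observed outcomes as $m+U[z]$. Let $\mathcal R(m)$ be the set of flexible assignments at which the test rejects.

Suppose $\mathcal R(m)$ is nonempty. Let $t(m)$ be the minimum of $T(z,m+U[z])$ over it, and let $z^\circ$ be the first minimizer in a fixed order. Put
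$$G=\{z\in\mathcal R(m):T(z,m+U[z^\circ])<t(m)\}.$$
Because the test rejects at $z^\circ$,
$$\Pr\{Z\in\mathcal R(m)\setminus G\}\le\alpha.\tag{4}$$

Call $(z^\circ,G)$ the *label* of $m$. A label is *bad* if two members of $G$ agree in at most $k$ coordinates.

If the label is not bad, the Hamming distance from $G$ to $-G$ exceeds $k$. For nonempty $G$, let $a$ be the $P_0$-mean distance to $G$. The bounded-differences inequality gives $P_0(G)\le e^{-2a^2/n}$ and $P_0(-G)\le e^{-2(k-a)_+^2/n}$. The two probabilities are equal, so
$$P_0(G)\le e^{-k^2/(2n)}.\tag{5}$$

**Step 3: A bad label forbids a triangle.** Fix a bad label and let $\mathcal C\subset V$ be the set of trends carrying it. For $m,m'\in\mathcal C$ and $z\in G$, the EI property gives
$$0\preceq_{z^\circ}m'-m\ \Longrightarrow\ t(m)\le t(m'),\tag{6}$$
$$U[z]-U[z^\circ]\preceq_z m'-m\ \Longrightarrow\ t(m)<t(m').\tag{7}$$
For (7), note that $t(m)\le T(z,m+U[z])\le T(z,m'+U[z^\circ])<t(m')$. The vector $U[z]-U[z^\circ]$ vanishes where $z_i=z_i^\circ$, and its other entries are at most $\theta$ in absolute value.

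Take $z,z'\in G$ that agree exactly on a set $A$ with $|A|\le k$, and fix a positive integer $N$. Since $z^\circ$ and $z$ are flexible, we can choose $v,u\in V$ as follows:

- On $A$, let $v_i=\theta z_i^\circ$ if $z_i\ne z^\circ_i$, and $v_i=0$ otherwise. Off $A$, let $z_i^\circ v_i\ge0$.
- On $A$, let $u_i=0$. Off $A$, let $z_iu_i\ge N|v_i|+\theta$.

Suppose that $m-jv$, $m+j'v$ and $m+j''u$ all lie in $\mathcal C$, for some $j,j',j''\in\{1,\dots,N\}$. We claim that
$$t(m-jv)\le t(m+j'v)<t(m+j''u)<t(m-jv),$$
which is impossible.

The first inequality is (6). The second is (7) for $z$. Indeed, on $A$ the displacement $j''u-j'v$ equals $j'\theta z_i$ where $z_i\ne z_i^\circ$ and vanishes elsewhere, while off $A$ its product with $z_i$ is at least $\theta$. The third is (7) for $z'$ and the displacement $-jv-j''u$. The check is the same, since $z'=z$ on $A$ and $z'=-z$ off $A$.

**Step 4: Bad labels are rare.** We use the argument of Poincaré's recurrence theorem. For $g\in V$, let $\mathcal C_g$ consist of those $m\in\mathcal C$ with $m+jg\notin\mathcal C$ for all $j=1,\dots,N$. Step 3 shows that $\mathcal C=\mathcal C_{-v}\cup\mathcal C_v\cup\mathcal C_u$.

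The $N$ translates $\mathcal C_g+jg$ are disjoint, so $\limsup_{R\to\infty}\nu_R(\mathcal C_g)\le1/N$. As $N$ is arbitrary, $\nu_R(\mathcal C)\to0$.

There are finitely many labels. By (3)–(5), the limit superior of the $\nu_R$-average power is at most the stated bound, for each $U$. The reverse Fatou lemma allows us to average over $U$. An infimum over trends is at most any such average. ∎

### A.2 Two Lemmas

Break ties in $T(\cdot,y)$ by a fixed ordering of the assignments; that is, compare the pairs $(T(z,y),z)$ lexicographically. This preserves the EI property.

Let $f(z,y)$ indicate that $z$ lies in the top fraction $\alpha$ of assignments, rounded down. Then $f\ge1\{p\le\alpha\}$, and $Ef(Z,y)$ is a constant, at most $\alpha$, that does not depend on $y$. For large $n$ we may write $f(z,y)=1\{T(z,y)\ge c(y)\}$ in the tie-broken order.

Call a random vector $\Delta$ *$K$-sub-Gaussian* if $\Pr\{|g^\top\Delta|>Kx\}\le2e^{-x^2/2}$ for all unit vectors $g$ and all $x>0$. In both designs $Z$ is $\sqrt2$-sub-Gaussian. For the balanced design, generate $Z$ by pairing the units at random and flipping one coin per pair.

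The first lemma says that a diffuse enlargement of the signal cannot appreciably reduce power, even when it depends on the whole assignment.

**Lemma 1.** *Let $T$ be EI on outcomes in $\{\pm1\}^n$. Let $a,a'\in[-1,1]^n$ be random vectors defined jointly with $Z$. Suppose that $a\preceq_Za'$, that $\|a\|^2,\|a'\|^2\le A$, and that $\Delta=a'-a$ is $K$-sub-Gaussian. Let $\Pi(a)=Ef(Z,s)$, where, given $(Z,a,a')$, the $s_i$ are independent signs with means $a_i$. Then*
$$\Pi(a)\le\Pi(a')+C_AK\,n^{1/4}\sqrt{\log n},$$
*with $C_A$ depending only on $A$.*

*Proof.* In this proof, expectations take $s$ uniform and independent of $(Z,a,a')$. Let $s^i$ be $s$ with coordinate $i$ flipped, and put $\partial_if=s_i\{f(Z,s)-f(Z,s^i)\}/2$.

We separate the change in the statistic from the change in the critical value. Write $2\partial_if=Z_ig_i+v_i$, where
$$g_i=-Z_is_i\big[1\{T(Z,s^i)\ge c(s^i)\}-1\{T(Z,s)\ge c(s^i)\}\big],$$
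$$v_i=-s_i\big[1\{T(Z,s)\ge c(s^i)\}-1\{T(Z,s)\ge c(s)\}\big].$$
The EI property gives $g_i\ge0$.

For fixed $s$, the vector $v$ is determined by the position of $T(Z,s)$ among $n+1$ thresholds. It therefore takes at most $n+2$ values. A union bound over these values gives random variables $\Gamma,\Gamma'$ with
$$|\Delta^\top v|\le\Gamma\|v\|,\quad |Z^\top v|\le\Gamma'\|v\|,\quad \|\Gamma\|_{L^4}\le CK\sqrt{\log n},\quad\|\Gamma'\|_{L^4}\le C\sqrt{\log n}.\tag{8}$$

Next we bound $\|v\|$. Fix $s$ and average over $Z$. The size of the test is constant, so $E_Z\partial_if=0$. Also $v_i\in\{0,\pm1\}$ does not change sign as $Z$ varies. Hence
$$E_Zv_i^2=|E_Zv_i|=|E_ZZ_ig_i|\le E_Zg_i=E_Z(2Z_i\partial_if-Z_iv_i).$$
Sum over $i$ and average over $s$. Since $E\sum_iZ_i\partial_if=E[(Z^\top s)f]\le\sqrt n$, (8) yields
$$E\|v\|^2\le2\sqrt n+C\sqrt{\log n}\,(E\|v\|^2)^{1/2}.$$
Thus $E\|v\|^2\le C\sqrt n$.

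Finally, for $0\le t\le1$ let $\Lambda_t=\prod_i\{1+(a_i+t\Delta_i)s_i\}$. Then $\Pi(a+t\Delta)=E[\Lambda_tf]$ and $E\Lambda_t^4\le e^{6A}$. Differentiating as in the Margulis–Russo formula,
$$2\frac{d}{dt}E[\Lambda_tf]=2\sum_iE[\Lambda_t\Delta_i\partial_if]\ge E[\Lambda_t\Delta^\top v]\ge-\|\Lambda_t\|_{L^4}\|\Gamma\|_{L^4}(E\|v\|^2)^{1/2}.$$
The first inequality uses $\Delta_iZ_ig_i\ge0$. Integrate over $t$. ∎

The second lemma supplies a nearly optimal enlargement that is diffuse in the required sense.

**Lemma 2.** *Suppose the hinge efficiency is $\rho^2$, and let $\eta>0$. There are constants $B,K_0$ and, for each $n$, a random vector $\mu$ defined jointly with $Z$, such that:*

1. *$0\le Z_i\mu_i\le B$ for all $i$;*
2. *$(F_1(\mu_1),\dots,F_n(\mu_n))$ is $K_0$-sub-Gaussian for all odd 1-Lipschitz functions $F_i$;*
3. *$\Pr\{\|M(Z+\mu)\|\le(\rho+\eta)\sqrt n\}\to1$.*

*Proof.* Choose $B$ with $\Pr\{\rho_{n,B}(Z)\le\rho+\eta/2\}\to1$. Draw $\zeta\sim N(0,I)$ and set $Z_i=\mathrm{sign}(\zeta_i-\bar\zeta)$. Here $\bar\zeta$ is zero in the Bernoulli design and the sample median in the balanced design.

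Fix $\delta>0$. Let $\psi_i=\psi(\zeta_i)$, where $\psi$ is the odd function equal to 0 on $[0,\delta]$, equal to 1 on $[2\delta,\infty)$, and linear between. Let $\mathcal B$ be the box whose $i$th side has endpoints $0$ and $B\psi_i$. Starting from $\mu^0=0$, define
$$\mu^{j+1}=\mathrm{Proj}_{\mathcal B}(H\mu^j-M\psi).$$
This is projected gradient descent with unit step for $\frac12\|M(\psi+\cdot)\|^2$, whose gradient is 1-Lipschitz. After $j$ steps the excess objective is at most the squared initial distance to a minimizer, divided by $2j$ (Beck and Teboulle 2009, Theorem 3.1). So
$$\|M(\psi+\mu^j)\|\le\min_{x\in\mathcal B}\|M(\psi+x)\|+B\sqrt{n/j}.$$

Set $\mu=\mu^j$ if $|\bar\zeta|\le\delta$, and $\mu=0$ otherwise. When $|\bar\zeta|\le\delta$, each nonzero $\psi_i$ has the sign of $Z_i$. This gives property 1.

The projection acts coordinatewise and is 1-Lipschitz in both its argument and the endpoint. By induction, $\mu^j$ is an odd function of $\zeta$ with Lipschitz constant $K_0=j(1+B)/\delta$. Gaussian concentration gives property 2 for $\mu^j$. Replacing the vector by zero on an event preserves the tail bound.

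With probability tending to one, $|\bar\zeta|\le\delta$ and $\|\psi-Z\|^2\le2\delta n$. Take $x=\psi\circ\xi$, where $\xi$ attains $\rho_{n,B}(Z)$. The triangle inequality gives
$$\|M(Z+\mu)\|/\sqrt n\le\rho_{n,B}(Z)+(2+B)\sqrt{2\delta}+B/\sqrt j.$$
Choosing $\delta$ small and $j$ large gives property 3. ∎

### A.3 Proof of Proposition 2

Since $V$ contains the constants, (1) reads $Y=m+hZ/\sqrt n+e$ with $m\in V$. Fix $\eta>0$ and take $\mu$ from Lemma 2, independent of $e$.

**Step 1: Enlarging the signal.** We claim that, uniformly in $T$ and $m$,
$$Ef(Z,m+hZ/\sqrt n+e)\le Ef(Z,m+h(Z+\mu)/\sqrt n+e)+o(1).\tag{9}$$

The $\chi^2$ divergence of $N(b,1)$ from the density $\phi(x)\{1+\tanh(bx)\}$ is $\cosh(b^2)-1$, by direct integration. Every shift $b$ in (9) is $O(n^{-1/2})$. On both sides of (9) we may therefore give the coordinates of $Y-m$ these tilted densities, at a total variation cost of $O(n^{-1/2})$.

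Under the tilted densities, the magnitudes $u_i=|Y_i-m_i|$ are independent half-normal variables, independent of $(Z,\mu)$. Given $(u,Z,\mu)$, the signs are independent. Their means on the two sides of (9) are
$$a_i=\tanh(hZ_iu_i/\sqrt n),\qquad a_i'=\tanh\{h(Z_i+\mu_i)u_i/\sqrt n\}.$$

With probability tending to one, $\|u\|^2\le2n$ and $\max_iu_i\le2\sqrt{\log n}$. Fix such a $u$. The statistic $T(z,m+u\circ s)$ is EI in $s$. Because $Z_i\mu_i\ge0$, we have $a\preceq_Za'$ and
$$a_i'-a_i=\mathrm{sign}(\mu_i)\big[\tanh\{h(1+|\mu_i|)u_i/\sqrt n\}-\tanh(hu_i/\sqrt n)\big].$$
This is an odd function of $\mu_i$ with Lipschitz constant $hu_i/\sqrt n$. Lemma 1 applies with $A=2h^2(1+B)^2$ and $K=2hK_0\sqrt{(\log n)/n}$. Its error term is $O(n^{-1/4}\log n)$, which proves (9).

**Step 2: Hiding it in the trend.** Average over $m\sim\nu_R$. On the right of (9) we may replace $Z+\mu$ by $M(Z+\mu)$, at a cost of at most $h(1+B)/R$.

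Let $\alpha(Z,m)=E_ef(Z,m+e)$, whose mean is at most $\alpha$. Condition on $(Z,\mu,m)$ and suppose the event in property 3 holds. The Neyman–Pearson lemma bounds the conditional power by
$$\Phi\{\Phi^{-1}(\alpha(Z,m))+h(\rho+\eta)\}.$$
This is concave and increasing in $\alpha(Z,m)$. By Jensen's inequality, the average power is at most
$$\Phi\{h(\rho+\eta)-q_\alpha\}+h(1+B)/R+o(1).$$
Take $R=R_n\to\infty$, and then let $\eta\to0$. This proves the upper bound.

**Step 3: Attainment.** If $\rho=0$, use a statistic that ranks the assignments and ignores the outcomes. Suppose $\rho>0$.

Since $z_i\omega_i\ge0$, the statistic $T_+$ is EI. Stationarity in (2) gives $X^\top\omega=0$, and hence $z^\top\omega=\|\omega\|^2=n\rho_n(z)^2$. So the test does not depend on $m$, and $T_+(Z,Y)$ converges in law to $N(h\rho,1)$.

The vector $\omega(Z)$ is the point of least norm in the convex set $\{Z\circ(1+\xi)-Xb:\xi\ge0,\ b\in\mathbb R^d\}$. That set contains $M(Z+\mu)$. Therefore
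$$\|M(Z+\mu)-\omega\|^2\le\|M(Z+\mu)\|^2-\|\omega\|^2\le n\{(\rho+\eta)^2-\rho^2+o_p(1)\}.$$
If $\|g\|\le1$ and $g$ is independent of $(Z,\mu)$, then $g^\top M(Z+\mu)=O_p(1)$ by sub-Gaussianity. As $\eta$ is arbitrary, $g^\top\omega(Z)/\sqrt n\to0$ in probability.

It follows that $\omega(Z^*)$ and $\omega(Z^{**})$ are asymptotically orthogonal for independent draws $Z^*,Z^{**}$. Also $\omega(Z^*)^\top Z/n\to0$ in probability. Thus $T_+(Z^*,Y)$ and $T_+(Z^{**},Y)$ converge jointly to independent standard normals.

As in Hoeffding (1952), the reference distribution function at each $x$ then has mean tending to $\Phi(x)$ and variance tending to zero. The power tends to $\Phi(h\rho-q_\alpha)$. ∎

### A.4 Proof of Proposition 3

Under the bounded null, the outcomes at assignment $z$ are $Y[z]=a-Dz$. Here $a$ is fixed and $D$ is diagonal with entries $D_i=-\tau_i/2\ge0$.

**Part (a).** We use a uniqueness argument in the style of Gale and Nikaidô (1965). Let $u(z)=MY[z]/\|MY[z]\|$, with $0/0=0$. This is a subgradient of the convex function $\|My\|$ at $Y[z]$, so
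$$\{u(z)-u(z')\}^\top(Y[z]-Y[z'])\ge0.\tag{10}$$
Draw independent $L_i$ with distribution function $(1+\tanh x)/2$. Call $z$ *stable* if $z_i\{tu_i(z)+L_i\}>0$ for all $i$.

Suppose $z\ne z'$ are both stable. Then $z_i\{u_i(z)-u_i(z')\}>0$ wherever they differ. In particular $Y[z]\ne Y[z']$, so $D_i>0$ at one such unit. The left side of (10) equals $-2\sum_{i:z_i\ne z_i'}D_iz_i\{u_i(z)-u_i(z')\}$, which is then negative. So at most one assignment is stable, and
$$1\ge\sum_z\Pr\{z\text{ stable}\}=E\frac{e^{tS}}{\prod_i\cosh\{tu_i(Z)\}}\ge Ee^{tS-t^2/2}.$$
Markov's inequality finishes the proof.

**Part (b).** Constants $C$ depend only on $\lambda$, and we may take $\eta$ small. We may assume $n\ge\eta^{-2}$, since otherwise the event is empty. Put $k=\lceil\eta^{-1/6}\rceil$ and $\ell=\lceil4k^2/\lambda^2\rceil\le\sqrt n$.

We prove the bound with error $C/k$. Since $1-\Phi(k)\le1/k$, it suffices to treat $t\le k$. Let $J$ contain the $\ell$ units with largest $D_i$, and put $D_*=\min_{i\in J}D_i$.

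*Many large effects force a large residual.* Each row of $M$ has norm at most 1. For a random $k$-subset $J'$ of $J$, the squared off-diagonal entries of $M_{J'J'}$ have expected sum at most $k^2/\ell\le\lambda^2/4$. So for some $J'$, all eigenvalues of $M_{J'J'}$ are at least $\lambda/2$.

Suppose $z\ne z'$ agree off $J'$, and put $x=D(z-z')$. Then $x^\top Mx\ge\lambda\|x\|^2/2\ge\lambda D_*\|x\|_1$, so $\|Mx\|_\infty\ge\lambda D_*$. Given the signs off $J'$, at most one completion therefore has $\|r\|_\infty<\lambda D_*/2$. In either design there are at least $k$ equally likely completions, unless $Z$ is constant on $J'$. Hence, except with probability $1/k+2^{1-k}$,
$$D_*\le2\|r\|_\infty/\lambda.\tag{11}$$

*The remaining effects act as a negative bias.* Condition on $Z_J$. Let $D'$ be $D$ with its entries in $J$ set to zero. Put
$$q=MD'Z,\qquad r^\circ=r+q,\qquad b=\mathrm{tr}(MD')\ge0.$$
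Then $r^\circ$ is fixed, and $\|MD'\|_F^2=\sum_{i\notin J}M_{ii}D_i^2\le D_*b$.

Products of two and of four distinct signs off $J$ have means $O(n^{-1})$ and $O(n^{-2})$. In the Bernoulli design the means vanish. In the balanced design, the $N=n-\ell$ signs have a fixed sum $\sigma$ with $\sigma^2\le n$. Their products over ordered distinct pairs and quadruples sum to $\sigma^2-N$ and $\sigma^4-(6N-8)\sigma^2+3N^2-6N$, which gives the claim.

Expanding the squares and applying Cauchy–Schwarz now gives
$$E\|q\|^2\le CD_*b,\qquad E\Big(\sum_{i\notin J}Z_iq_i-b\Big)^2\le CD_*b.$$
Put $\varepsilon=k\sqrt{D_*b}$. Except with probability $C/k^2$,
$$\|q\|\le\varepsilon,\qquad\sum_{i\notin J}Z_iq_i\ge b-\varepsilon.\tag{12}$$

Let $\mathcal E$ be the event in (b), intersected with (11) and (12). On $\mathcal E$ we have $\varepsilon^2\le Ck^{-4}b(\|r^\circ\|+\varepsilon)$, and so $\varepsilon\le Ck^{-2}(\|r^\circ\|+b)$. Consequently
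$$\sum_{i\notin J}Z_ir_i^\circ\ge(t-\ell\eta)\|r\|+b-\varepsilon\ge(t-C/k)\|r^\circ\|+b/2.\tag{13}$$

If $b>k\|r^\circ\|$, the right side of (13) is at least $b/4$. The left side has second moment at most $C\|r^\circ\|^2$. So $\mathcal E$ has conditional probability at most $C/k^2$.

If $b\le k\|r^\circ\|$ and $\mathcal E$ is possible given $Z_J$, then $r^\circ\ne0$ and $\varepsilon\le C\|r^\circ\|/k$. Both $\|r^\circ\|_\infty$ and $\|r_J^\circ\|$ are then at most $C\|r^\circ\|/k$. Since $r^\circ$ sums to zero, $|\sum_{i\notin J}r_i^\circ|\le\sqrt\ell\,\|r^\circ_J\|\le C\|r^\circ\|$. In either design, the left side of (13) divided by $\|r^\circ\|$ therefore has mean $O(1/k)$ and variance $1+O(k^{-2})$.

The Berry–Esseen theorem bounds the error of the normal approximation by a constant times the largest coefficient over the standard deviation. The same holds, with centered coefficients, for sampling without replacement at a fraction bounded away from 0 and 1 (Höglund 1978). So (13) has probability at most $1-\Phi(t)+C/k$. Averaging over $Z_J$ proves (b).

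**Part (c).** The moment bounds above, with $J$ empty, give $\|MZ\|^2=n-d+O_p(\sqrt n)$. Under (1), $r=hMZ/\sqrt n+Me$. Hence $\|r\|^2/n\to1-\gamma$ in probability, $\|r\|_\infty=O_p(\sqrt{\log n})$, and $S$ converges in law to $N(h\sqrt{1-\gamma},1)$. The threshold tends to $q_\alpha$, which gives the stated efficiency.

For optimality, repeat Step 2 of A.3 with $\mu=0$ and with $\sqrt{1-\gamma}$ in place of $\rho$. That step uses only validity under the sharp null. ∎

### A.5 Proof of Proposition 4

General position holds almost surely. Each $M_{ii}$ is $1-1/n$ times a $\mathrm{Beta}((n-d)/2,(d-1)/2)$ variable. Exponential tail bounds and Borel–Cantelli give the claim about $\min_iM_{ii}$.

The derivative of $\Phi^2/Q_2$ has the sign of $\phi Q_2-\Phi Q_1=-\kappa\Phi^2\,\mathrm{Var}(N\mid N>-\kappa)$. So $\Phi^2/Q_2$ decreases strictly from $1/2$ to $0$ on $(0,\infty)$.

We use Theorem I of Amelunxen et al. (2014). For a closed convex cone $\mathcal K\subset\mathbb R^n$ and $g\sim N(0,I)$, put
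$$\delta(\mathcal K)=E\Big(\max_{v\in\mathcal K,\ \|v\|\le1}g^\top v\Big)^2.$$
Consider the probability that a uniformly random subspace of codimension $j$ meets $\mathcal K$ nontrivially. It is at most $4e^{-x^2/8}$ if $\delta(\mathcal K)\le j-x\sqrt n$, and at least $1-4e^{-x^2/8}$ if $\delta(\mathcal K)\ge j+x\sqrt n$.

For fixed $z$, let $\mathcal L$ be the set of $v$ such that $z\circ v$ is orthogonal to the Gaussian columns of $X$. This is a uniformly random subspace of codimension $d-1$.

**Upper bound.** Write $v_i^-=\max(-v_i,0)$. By the minimax theorem,
$$\sqrt n\,\rho_{n,B}(z)=\max\Big\{\sum_i(v_i-Bv_i^-):\|v\|\le1,\ z\circ v\in V^\perp\Big\}.$$
So if $\rho_{n,B}(z)>\varrho>0$, then $\mathcal L$ meets the cone $\mathcal K=\{v:\sum_i(v_i-Bv_i^-)\ge\varrho\sqrt n\|v\|\}$ nontrivially.

Fix $\kappa>0$, and let $u_i$ be the distance from $g_i+\kappa$ to $[-\kappa B,0]$. For unit $v\in\mathcal K$,
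$$g^\top v\le\sum_i\{(g_i+\kappa)v_i-\kappa Bv_i^-\}-\kappa\varrho\sqrt n\le\|u\|-\kappa\varrho\sqrt n.$$
Thus $\limsup\delta(\mathcal K)/n\le\{(Eu_1^2)^{1/2}-\kappa\varrho\}_+^2$, and $Eu_1^2\to Q_2(\kappa)$ as $B\to\infty$.

If $\gamma<1/2$, take the $\kappa$ of the proposition and any $\varrho>Q_1/\sqrt{Q_2}$. Then $\sqrt{Q_2}-\kappa\varrho<\Phi/\sqrt{Q_2}=\sqrt\gamma$. If $\gamma>1/2$, take any $\varrho>0$ and a $\kappa$ so small that $Q_2(\kappa)<\gamma$. In both cases, for large $B$, the event $\rho_{n,B}(z)>\varrho$ has exponentially small probability.

**Lower bound for $\gamma<1/2$.** Let $0<\kappa'<\kappa$ and $0<\varrho<Q_1(\kappa')/\sqrt{Q_2(\kappa')}$. Put
$$\mathcal K'=\Big\{v\ge0:z^\top v=0,\ \sum_iv_i\ge\varrho\sqrt n\|v\|\Big\}.$$
A nonzero $v\in\mathcal K'\cap\mathcal L$ has $z\circ v\in V^\perp$, and so shows that $\rho_n(z)\ge\varrho$.

Suppose $|\sum_iz_i|\le n^{2/3}$. Take $v_i=(\kappa'+g_i)_+$ and rescale its control entries so that $z^\top v=0$. The rescaling factor tends to one in probability, uniformly over such $z$. By the law of large numbers, $v\in\mathcal K'$ with probability tending to one, and
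$$\frac{(g^\top v)^2}{n\|v\|^2}\to\frac{\Phi(\kappa')^2}{Q_2(\kappa')}>\gamma.$$
Hence $\liminf\delta(\mathcal K')/n>\gamma$. So $\rho_n(z)\ge\varrho$ except with exponentially small probability. Now let $\kappa'\uparrow\kappa$.

All the failure probabilities, including that of $|\sum_iZ_i|\le n^{2/3}$, are summable in $n$. The conditional failure probabilities given $X$ therefore tend to zero almost surely. Taking countably many values of $\varrho$ completes the proof. ∎

### A.6 Differential Increasing Statistics

Caughey et al. (2023) call $T$ differential increasing if it has the following property for all assignments $z,z'$. Raising the outcomes of units treated under $z$ increases $T(z,\cdot)$ by at least as much as it increases $T(z',\cdot)$.

For such a statistic, the change caused by raising $y_i$ alone is the same for all $z$ with $z_i=1$, and it is no larger for the other $z$. When $n\ge4$, any two units are treated together under some assignment. The common increments therefore sum to zero around every axis-parallel rectangle, so they are the increments of a single function $F(y)$. Then $T(z,y)-F(y)$ is EI and gives the same $p$-values as $T$. ∎
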